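# Summing and Sampling Dependency Graphs with Few Secondary Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix-tree theorem gives the partition function of an edge-factored model of dependency trees, but it does not apply once words may have several parents. We consider acyclic dependency graphs on $n$ words, with arbitrary nonnegative edge weights, that have at most $k$ edges more than a tree and at most $m$ words with several parents. Computing their partition function exactly is NP-hard already for $k=1$. We show that a randomly pruned chart approximates it to relative error $\varepsilon$, and samples to within total variation $\varepsilon$, in time $2^{O(k)}m^{O(m)}n^m$ times a fixed polynomial in the input size and $1/\varepsilon$. Under the randomized exponential time hypothesis, $2^{O(k)}$ cannot be replaced by $2^{o(k)}$, nor $n^m$ by $n^{o(m)}$. For fixed $k$ we also obtain an exact sampler with polynomial expected time, and a regret bound for online log-linear training. The algorithms extend to Bayesian networks within $k$ arcs of a branching.

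## 1 Introduction

Most dependency parsers assign one parent to each word. Some annotation schemes ask for more: in *Anna bought and read the book*, both verbs can govern *Anna*, and both can govern *book*. McDonald and Pereira (2006) studied such structures in the Danish Dependency Treebank, where about 5% of words have several parents. Since the general parsing problem is intractable, they used hill climbing, and they gave experimental evidence that online learning tolerates the resulting errors. Their method has no guarantee for either inference or learning.

For trees, much more is known. Koo et al. (2007), Smith and Smith (2007) and McDonald and Satta (2007) used the matrix-tree theorem to sum over all non-projective trees, which gives probabilities, marginals and likelihood training. Meilă and Jaakkola (2006) did the same for tree-shaped Bayesian networks. The general algorithms for summing over weighted acyclic graphs take exponential time (Tian and He, 2009; Koivisto and Röyskö, 2020). Gaspers et al. (2012) proposed measuring the distance from a branching by the number of extra arcs, and showed how to maximize over polytrees when that number is fixed. We know of no earlier polynomial-time approximation scheme for the *sum* over acyclic graphs with arbitrary weights and even one extra edge.

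In this paper we give such a scheme for every fixed number of extra edges. The degree of its running time depends only on how many words have several parents. We also show that approximation is necessary unless P = NP, and that under a standard hypothesis this degree must grow linearly.

The algorithm keeps a small random beam in each cell of a chart. The weights of chart items do not factor, and two items may be incompatible, so the usual inside recursion does not apply. We replace it with two correlation inequalities for directed spanning forests, which together bound the variance caused by pruning.

Several ingredients come from earlier work:

- The chart follows the Steiner tree recursion of Dreyfus and Wagner (1971), with resampling as in Lindsten et al. (2017).
- Reusing samples inside a dynamic program is the method of Arenas et al. (2021). Analyzing it through shared subderivations follows Meel and de Colnet (2024).
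- Our inequalities rest on the cycle popping of Wilson (1996). Related tree-shaped bounds for uniform spanning forests appear in Benjamini et al. (2004).

## 2 Dependency Graphs and Spanning Forests

Number the words $1,\dots,n$ and let $0$ be an artificial root. An edge $(i,j)$ makes $i$ a parent of $j$. A *dependency graph* $y$ is an acyclic set of edges in which every word has a parent and $0$ has none. It need not be projective. We say that it has $|y|-n$ *secondary edges*.

For $1\le m\le k\le n^2$, let $\mathcal Y_{m,k}$ be the set of dependency graphs with at most $k$ secondary edges and at most $m$ words with several parents. Given nonnegative rational weights $\psi(i,j)$ written in binary, put

$$\psi(y)=\prod_{(i,j)\in y}\psi(i,j),\qquad Z=\sum_{y\in\mathcal Y_{m,k}}\psi(y).$$

We call this the *edge-factored* model. In the *parent-set* model, a word $j$ with parent set $P$ instead contributes an arbitrary weight $\psi(P,j)\ge0$. The nonzero weights are listed in the input, and $L$ of them have $|P|\ge2$. Reading $P=\{0\}$ as "no parents" gives the usual decomposable posterior over Bayesian networks.

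Let $I$ be the input size. Running times are expected times, and "poly" denotes a polynomial whose degree is an absolute constant.

**Theorem 1.** *For the edge-factored model and $0<\varepsilon<1$, a randomized algorithm with running time*

$$2^{O(k)}\,m^{O(m)}\,n^m\,\mathrm{poly}(I,1/\varepsilon)$$

*returns $\hat Z$ with $\mathbb E|\hat Z-Z|\le\varepsilon Z$. If $Z>0$, it also returns a graph whose distribution is within total variation $\varepsilon$ of $\psi(y)/Z$. The same holds for the parent-set model with $(L+1)^m$ in place of $n^m$.*

By Markov's inequality, this is a fully polynomial randomized approximation scheme when $m$ is fixed and $k=O(\log n)$.

**Theorem 2.** *In either model, if $Z>0$, a graph can be drawn with probability exactly $\psi(y)/Z$ in expected time $n^{O(k)}\mathrm{poly}(I)$.*

**Theorem 3.** *In the edge-factored model, computing $Z$ exactly is NP-hard under Turing reductions, even for $m=k=1$. Under the randomized exponential time hypothesis, no bounded-error algorithm approximates $Z$ within a factor of 2 in any of the following times, for any computable $f$:*

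1. *$2^{o(k)}\mathrm{poly}(I)$, even when $m=1$;*
2. *$f(k)\,n^{o(m)}\mathrm{poly}(I)$;*
3. *$f(k)\,\mathrm{poly}(I)$, even when $m=k$.*

Theorem 3 is proved in Appendix A.

It is not enough to sample trees with extra edges and reject the cyclic ones. Take two words, with $\psi(0,1)=\psi(1,2)=\psi(2,1)=\omega$ and $\psi(0,2)=1$. One cyclic structure has weight $\omega^3$, every dependency graph has weight at most $\omega^2$, and $\omega$ can be exponential in the input size.

### 2.1 Random Spanning Forests

Consider a weighted directed graph on a vertex set $V$. For nonempty $C\subseteq V$, a *$C$-forest* is an acyclic edge set that gives one parent to each vertex outside $C$ and none to the *roots* in $C$. Let $\Phi(C)$ be the total weight of the $C$-forests, and let $\mu_C$ be their normalized distribution.

We always work with sets $C$ containing a fixed set $R$ with $\Phi(R)>0$, so that $\Phi(C)>0$. By the matrix-tree theorem, $\Phi(C)$ is a determinant. One can sample from $\mu_C$ in polynomial time by fixing one parent at a time (Colbourn et al., 1996).

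For an edge set $\sigma$, let $D(\sigma)$ be the set of vertices to which it gives a parent. Say that $\sigma$ is *grounded in $C$* if $D(\sigma)$ avoids $C$, each of its vertices has one parent in $\sigma$, and following these parents always leads to $C$. The $C$-forests containing $\sigma$ are then exactly the unions of $\sigma$ with a $(C\cup D(\sigma))$-forest. Hence a forest drawn from $\mu_C$ contains $\sigma$ with probability

$$q_C(\sigma)=\psi(\sigma)\,\frac{\Phi(C\cup D(\sigma))}{\Phi(C)}.\tag{1}$$

Given this event, its other edges have distribution $\mu_{C\cup D(\sigma)}$. In other words, conditioning on a path turns its vertices into roots.

We need the following consequence of Wilson's algorithm. Couplings of this kind are also used by Avena and Gaudillière (2018).

**Lemma 1.** *If $C\subseteq C'$, there is a coupling of $F\sim\mu_C$ and $F'\sim\mu_{C'}$ in which every vertex whose $F'$-root lies in $C$ has the same path from its root in both forests.*

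**Proof.** Give each $j\notin C$ an infinite stack of independent parents, drawn in proportion to $\psi(\cdot,j)$. The top entries form a graph. To *pop* a cycle of this graph is to discard the top entries of its vertices. Wilson (1996) proves that popping almost surely terminates, that the result does not depend on the order, and that it has distribution $\mu_C$.

First pop only cycles that avoid $C'$. When none remain, the entries outside $C'$ form a forest $F'\sim\mu_{C'}$. Continue popping to obtain $F$. A path that already reaches $C$ meets no cycle, so it never changes. ∎

### 2.2 From Graphs to Forests

Give each root an integer *level*, and give every other vertex the level of its root. A *demand* $(z,a)$ requires that $z$ have level at most $a$. We call $a$ its *bound*. For a set $\Gamma$ of demands, let $P_C(\Gamma)$ be the probability under $\mu_C$ that all of them hold.

A *plan* $\pi$ is a list of distinct words $v_1,\dots,v_{m'}$, with $0\le m'\le m$, together with parent sets $Q_1,\dots,Q_{m'}$ such that $|Q_a|\ge2$ and $\sum_a(|Q_a|-1)\le k$. Let $\psi(\pi)$ be the product of the weights of these parent sets. Put $v_0=0$ and $R=\{v_0,\dots,v_{m'}\}$, and give $v_a$ level $a$.

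For each $a$ and each $u\in Q_a$, add a new vertex $z$, called a *slot*, with the demand $(z,a-1)$. Its only incoming edge is $(u,z)$, of weight 1, and it has no outgoing edges. Let $S$ be the set of slots, so that $t=|S|\le2k$. Plans with $\Phi(R)=0$ contribute nothing and are discarded.

By identifying each slot with its word $v_a$, we obtain a bijection between:

- the $R$-forests that meet the demands;
- the dependency graphs with exactly these multi-parent words and parent sets, in which no $v_a$ is an ancestor of a word listed before it.

Indeed, if the demands hold, all edges into $v_a$ come from trees of lower level. The graph is then acyclic, and all ancestors of $v_a$ lie in those trees. Conversely, in such a graph the root of the tree containing $u\in Q_a$ is a proper ancestor of $v_a$, so its level is below $a$.

The *spine* of a forest is the union of its paths to the slots. A spine is *good* if it meets the demands. The probability of a spine $\tau$ is $q_R(\tau)$, and we let $p$ be the total probability of the good spines. The graphs described by $\pi$ then have total weight

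$$Z_\pi=\psi(\pi)\,\Phi(R)\,p.$$

Each graph is described by at least one plan and at most $m!$, so

$$\sum_\pi Z_\pi\le m!\,Z.\tag{2}$$

Call the lexicographically first of these plans *canonical* for the graph. The spine determines the ancestor relation among the $v_a$, so it determines whether the plan is canonical. A spine $\tau$ can be completed to a forest by sampling from $\mu_{R\cup D(\tau)}$. It remains to estimate $p$, which may be exponentially small, and to sample good spines.

### 2.3 Two Correlation Inequalities

The first inequality bounds the probability of a structure by the probabilities of its pieces.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_j$ have disjoint sets $D(\sigma_i)$, and put $C_i=R\cup D(\sigma_1)\cup\dots\cup D(\sigma_{i-1})$. Suppose that each $\sigma_i$ is grounded in a set $B_i$ with $R\subseteq B_i\subseteq C_i$. Then*

$$q_R(\sigma_1\cup\dots\cup\sigma_j)\le\prod_i q_{B_i}(\sigma_i).$$

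**Proof.** By (1), the left side equals $\prod_i q_{C_i}(\sigma_i)$. Apply Lemma 1 to $B_i\subseteq C_i$. If the $C_i$-forest contains $\sigma_i$, then every vertex of $D(\sigma_i)$ has its root in $B_i$, so the $B_i$-forest contains $\sigma_i$ too. ∎

The second inequality goes in the opposite direction. For $x\notin R$, let $p(A,x)$ be the probability under $\mu_{R\cup\{x\}}$ that all vertices of $A$ have root $x$.

**Lemma 3.** *For all sets of demands $\Gamma,\Gamma'$ and every vertex set $A$:*

*(i) $P_R(\Gamma\cup\Gamma')\ge P_R(\Gamma)\,P_R(\Gamma')$.*

*(ii) If $(x,a)\in\Gamma$ and $x\notin R$, then $P_R(\Gamma\cup(A\times\{a\}))\ge P_R(\Gamma)\,p(A,x)$.*

**Proof.** We start with a monotonicity property. Suppose that $C'$ adds to $C$ some roots whose levels are at most every bound in $\Gamma$. In the coupling of Lemma 1, each vertex either keeps its root or gets one of the new roots. Therefore

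$$P_{C'}(\Gamma)\ge P_C(\Gamma).\tag{3}$$

We prove (i) for every root set $C$, by induction on $|\Gamma|+|\Gamma'|$. It is trivial if either set is empty. Otherwise take a demand $(z,a)$ of least bound in $\Gamma\cup\Gamma'$. By symmetry it lies in $\Gamma$. Let $\Gamma_0$ be the rest of $\Gamma$.

Let $\sigma$ range over the paths to $z$ that are grounded in $C$ and start at level at most $a$, including the empty path if $z$ is such a root. Put $C_\sigma=C\cup D(\sigma)$, where the new roots inherit the level of the path. By induction and (3),

$$
\begin{aligned}
P_C(\Gamma\cup\Gamma')&=\sum_\sigma q_C(\sigma)\,P_{C_\sigma}(\Gamma_0\cup\Gamma')\\
&\ge\sum_\sigma q_C(\sigma)\,P_{C_\sigma}(\Gamma_0)\,P_{C_\sigma}(\Gamma')\ \ge\ P_C(\Gamma)\,P_C(\Gamma').
\end{aligned}
$$

For (ii), let $\Gamma_+$ be the demands of $\Gamma$ with bound greater than $a$. Condition on the union $\sigma$ of the paths to the vertices in the other demands, and suppose those demands hold. Then $C=R\cup D(\sigma)$ contains $x$, and all of $C\setminus R$ has level at most $a$.

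Apply Lemma 1 to $R\cup\{x\}\subseteq C$. A vertex with root $x$ in the first forest cannot have its root in $R$ in the second. So with conditional probability at least $p(A,x)$, all of $A$ has level at most $a$. On this event, condition further on the paths to $A$. By (3), $\Gamma_+$ then holds with probability at least $P_C(\Gamma_+)$. Summing over $\sigma$ proves (ii), because $\sum_\sigma q_R(\sigma)P_C(\Gamma_+)=P_R(\Gamma)$. ∎

## 3 Exact Sampling

We first prove Theorem 2 by guessing where the spine branches.

An *outline* for a plan is a set $K$ with $S\subseteq K\subseteq V\setminus R$ and $|K|\le2t$, together with a map $g:K\to K\cup R$. We require that iterating $g$ lead every vertex to a root, and every slot to a root that meets its demand. There are $n^{O(k)}$ plans and outlines.

Each good spine has an outline of its own. Its set $K$ consists of the slots and the non-root branching vertices, and $g(x)$ is the nearest proper ancestor of $x$ in $K\cup R$.

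For an outline, let $h(x)$ be the probability under $\mu_{R\cup\{g(x)\}}$ that $x$ has root $g(x)$, and put $U=\prod_{x\in K}h(x)$. Then

$$U\le p.\tag{4}$$

To see this, give each $x\in K$ a demand whose bound is the level of the root to which $g$ leads it. Add these demands one at a time, placing $g(x)$ before $x$. Each addition keeps at least a fraction $h(x)$ of the probability, by Lemma 3(i) if $g(x)\in R$ and by Lemma 3(ii) otherwise. Together they imply the demands of the slots.

One trial of the sampler has four steps.

1. Choose a plan and an outline in proportion to $\psi(\pi)\Phi(R)U$.
2. Independently for each $x\in K$, draw a path $\sigma_x$ from $g(x)$ to $x$ with probability $q_{R\cup\{g(x)\}}(\sigma_x)/h(x)$.
3. Reject unless these paths are the segments of a spine $\tau$ whose own outline is the chosen one, and for which $\pi$ is canonical.
4. Accept with probability $q_R(\tau)/\prod_x q_{R\cup\{g(x)\}}(\sigma_x)$, and complete $\tau$ to a forest.

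The ratio in step 4 is at most 1 by Lemma 2. Let $\Sigma$ be the normalizer in step 1. Multiplying the probabilities of the steps shows that a trial outputs each $y$ with probability exactly $\psi(y)/\Sigma$. By (2) and (4), $\Sigma\le n^{O(k)}Z$, so the expected number of trials is $n^{O(k)}$.

It remains to compute $h$ and to carry out step 2. By Wilson's algorithm, the root of a vertex under $\mu_C$ is distributed as the first vertex of $C$ reached by the weighted random walk from child to parent. This distribution is obtained by solving a linear system.

Now consider the forests in which the ancestors of $x$ begin $x=x_0,x_1,\dots,x_i$ and end at $g(x)$. Put $C=R\cup\{g(x),x_0,\dots,x_{i-1}\}$. Their total weight is the weight of those $i$ edges, times $\Phi(C)$, times the probability under $\mu_C$ that $x_i$ has root $g(x)$. So the path can be drawn one parent at a time in polynomial time. This proves Theorem 2. ∎

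## 4 Approximate Summation with a Pruned Chart

The exact sampler pays a power of $n$ for each slot. We now reduce this cost to a constant factor per slot. In Sections 4.1 and 4.2 a slot may have any incoming edges. We assume only that it has one demand and no outgoing edges. The case $t=0$ is trivial, so let $t\ge1$.

### 4.1 The Algorithm

An *item at $x\notin R$* is a tree of positive weight, rooted at $x$ and avoiding $R$, whose leaves are slots. A single slot is a *trivial* item. An *item at $\ast$* is a nonempty edge set of positive weight, grounded in $R$, whose leaves are slots that meet their demands.

Put $q(\tau)=q_{R\cup\{x\}}(\tau)$ for an item at $x$, and $q(\tau)=q_R(\tau)$ for an item at $\ast$. The items at $x$ with slot set $A$ have total $q$-weight $p(A,x)$. We extend this notation to $x=\ast$, so that $p(A,\ast)$ is the probability that the demands of $A$ hold. The items at $\ast$ with slot set $S$ are the good spines of positive weight, and $p(S,\ast)=p$.

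Each nontrivial item has one or two *parts*, determined by the edges that leave $x$ (or leave $R$, if $x=\ast$).

- If there is one such edge, its only part is the item below that edge.
- If there are several, its parts are the branch containing the least slot, in some fixed order, and the union of the other branches. Both are items at $x$.

The *subitems* of an item are the item itself and, recursively, the subitems of its parts. At most $2|V|$ of them are nontrivial, since the first rule is used once per edge and the second fewer than $t$ times.

The *cell* $(A,x,\ell)$ consists of the items at $x$ with slot set $A$ and $\ell\ge1$ edges. There are at most $M=2^t|V|^2$ cells.

```
pruned-chart(N)
 1  ν(τ) = 1 for each trivial item τ
 2  for ℓ = 1 ... |V|
 3    for each cell (A, x, ℓ)
 4      list the items τ of the cell whose parts all have ν > 0
 5      u(τ) = q(τ) · product of ν(σ)/q(σ) over the parts σ of τ
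 6      W = sum of u(τ) over the list
 7      if W > 0, draw N items independently with probabilities u(τ)/W
 8      ν(τ) = (W/N) · (number of times τ was drawn)
 9  return ν on the good spines
```

*Figure 1: The pruned chart. Items that are not drawn have $\nu=0$.*

Figure 1 gives the algorithm. Line 4 extends a stored item by an edge or joins two stored items, and keeps the result if it is an item of the cell with exactly those parts. Line 5 uses (1) to correct for the interaction between the parts. Lines 7 and 8 prune the cell to at most $N$ items without changing expected weights.

The number of arithmetic operations is $2^{O(t)}\mathrm{poly}(|V|,N)$. Every stored weight is a polynomial of degree at most $2|V|$, with integer coefficients, in the numbers $q(\tau)/(N\prod_\sigma q(\sigma))$ of the listed items. Taking a common denominator shows that the bit complexity is $2^{O(t)}\mathrm{poly}(I,N)$.

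For a function $f$ on good spines, write $\nu(f)=\sum_\tau\nu(\tau)f(\tau)$ and $q(f)=\sum_\tau q(\tau)f(\tau)$.

**Proposition 4.** *Let $N\ge64M|V|/\varepsilon^3$. For every $f$ with values in $[0,1]$,*

$$\mathbb E\,|\nu(f)-q(f)|\le\varepsilon p.$$

### 4.2 Bounding the Pruning Error

Pruning would be unsafe if an item that is rare in its cell could be common among good spines. The next lemma rules this out, even for several items at once.

**Lemma 5.** *Let $\sigma_1,\dots,\sigma_j$ be nontrivial items at $x_1,\dots,x_j$, with pairwise disjoint slot sets $A_1,\dots,A_j$. The good spines that have all of them as subitems have total $q$-weight at most*

$$p\prod_i\frac{q(\sigma_i)}{p(A_i,x_i)}.$$

**Proof.** Let $\Gamma$ contain the demands of the slots outside $\bigcup_iA_i$. For each $x_i\ne\ast$, add the demand $(x_i,a_i)$, where $a_i$ is the least bound of a slot in $A_i$.

Take such a spine $\tau$ and put $\tau^-=\tau\setminus\bigcup_i\sigma_i$. A subitem that contains an edge contains everything in $\tau$ below that edge. Since the $A_i$ are disjoint, the $\sigma_i$ share no edges, and none of them contains an edge on the path to any $x_i$. Thus $\tau^-$ is exactly the union of the paths to the vertices named in $\Gamma$, and it meets those demands.

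Distinct spines give distinct sets $\tau^-$, and a forest contains at most one of these sets. So their probabilities sum to at most $P_R(\Gamma)$. By Lemma 2,

$$\sum_\tau q(\tau)\le\sum_\tau q_R(\tau^-)\prod_iq(\sigma_i)\le P_R(\Gamma)\prod_iq(\sigma_i).$$

Now enlarge $\Gamma$ once for each $i$. If $x_i=\ast$, add the demands of $A_i$ and use Lemma 3(i). Otherwise add $A_i\times\{a_i\}$ and use Lemma 3(ii). The final set implies the demands of all slots, so $p\ge P_R(\Gamma)\prod_ip(A_i,x_i)$. The two inequalities give the lemma. ∎

**Proof of Proposition 4.** Put $\Lambda=4M/\varepsilon$. For the analysis we define an *ideal run*, which differs from Figure 1 in one respect: if $W>\Lambda\,p(A,x)$, it does not prune the cell and sets $\nu=u$.

Write $X(\tau)=\nu(\tau)/q(\tau)$, and let $\tilde X(\tau)$ be the product of $X$ over the parts of $\tau$. Trivial items have $X=1$.

*First moment.* In either run, conditionally on all earlier cells, $X(\tau)$ has mean $\tilde X(\tau)$. Start from $X(\tau)$ and take conditional expectations through the cells in reverse order, replacing each item by its parts. The current factors always have disjoint slot sets, so each cell contains at most one of them. This gives $\mathbb EX(\tau)=\mathbb E\tilde X(\tau)=1$.

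Hence both runs are unbiased, and $\mathbb EW\le p(A,x)$ in each cell. By Markov's inequality, the two runs can be coupled to agree except with probability $M/\Lambda=\varepsilon/4$.

*Second moment.* Let $\sigma\ne\sigma'$ belong to the same cell $(A,x,\ell)$ of the ideal run. Conditionally on all earlier cells, the multinomial moments give

$$\mathbb E[X(\sigma)X(\sigma')]\le\tilde X(\sigma)\tilde X(\sigma'),\qquad
\mathbb E[X(\sigma)^2]\le\tilde X(\sigma)^2+\beta(\sigma)\tilde X(\sigma),$$

where

$$\beta(\sigma)=\frac{\Lambda}{N}\cdot\frac{p(A,x)}{q(\sigma)}.$$

Both inequalities also hold when the cell is not pruned.

For good spines $\tau,\tau'$, apply these rules to $X(\tau)X(\tau')$ through the cells in reverse order. Each term is a constant times a product over two lists of items, one from each spine. Within a list the slot sets are disjoint, so a cell contains at most one item from each list.

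An item that occurs only once is replaced by its parts. If both lists contain the same item $\sigma$, the term splits in two. In the first term, both copies are replaced by their parts. In the second, one copy is replaced by its parts, the copy in the second list is deleted, and the constant is multiplied by $\beta(\sigma)$. After this deletion, the second list never again contains a slot of $\sigma$. Therefore

$$\mathbb E[X(\tau)X(\tau')]\le\sum_O\prod_{\sigma\in O}\beta(\sigma),$$

where $O$ ranges over the sets of common nontrivial subitems with pairwise disjoint slot sets.

The empty set contributes 1, which cancels against the squared mean in the variance. For each $\tau$ and each nonempty $O$, sum over $\tau'$ by Lemma 5. The factors $p(A,x)/q(\sigma)$ cancel, and in the ideal run

$$\operatorname{Var}\nu(f)\le\sum_\tau q(\tau)\sum_{O\ne\emptyset}p\,(\Lambda/N)^{|O|}
\le p^2\left[(1+\Lambda/N)^{2|V|}-1\right]\le\frac{\varepsilon^2p^2}{4}.$$

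The last step uses $2|V|\Lambda/N\le\varepsilon^2/8$.

*Returning to the real run.* Let $Y$ and $Y^*$ be the values of $\nu(f)$ in the real and ideal runs. Both are nonnegative and have mean $c=q(f)\le p$. Thus

$$\mathbb E|Y-c|=2\,\mathbb E(c-Y)_+\le2\,\mathbb E(c-Y^*)_++\frac{\varepsilon p}{2}=\mathbb E|Y^*-c|+\frac{\varepsilon p}{2}\le\varepsilon p.\qquad∎$$

### 4.3 Summing over Plans

We now prove Theorem 1. It suffices to obtain errors of order $\varepsilon$ and then rescale.

**Parent-set weights.** There are at most $(L+1)^m$ plans. Run the chart for each with accuracy $\delta=\varepsilon/m!$. Give the pair $(\pi,\tau)$ weight $\psi(\pi)\Phi(R)\nu(\tau)$ if $\pi$ is canonical for $\tau$, and weight zero otherwise. Let $\hat Z$ be the total weight. To sample a graph, choose a pair in proportion to its weight and complete its spine. If $\hat Z=0$, return any tree.

For a set $E$ of graphs, let $\hat Z_E$ be the total obtained by multiplying the weight of each pair by the probability that its completion lies in $E$. Let $\psi(E)$ be the true weight of $E$. Proposition 4 and (2) give

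$$\mathbb E|\hat Z_E-\psi(E)|\le\delta\sum_\pi Z_\pi\le\varepsilon Z.\tag{5}$$

The choice $E=\mathcal Y_{m,k}$ proves the claim about $\hat Z$. Given the charts, the output lies in $E$ with probability $\hat Z_E/\hat Z$. This differs from $\psi(E)/Z$ by at most

$$\frac{|\hat Z_E-\psi(E)|+|\hat Z-Z|}{Z}.$$

The bound also covers the case $\hat Z=0$, where it is at least 1. Taking expectations shows that the total variation distance is at most $2\varepsilon$.

To keep the final sum cheap, we first round the weights of the pairs to $O(\log(2/\varepsilon))$ significant bits. This adds at most $\varepsilon Z$ to the right side of (5).

**Edge weights.** Here we avoid listing parent sets by color coding (Alon et al., 1995). A plan now specifies only the words $v_a$ and their numbers of parents $d_a$. There are at most $2^k(n+1)^m$ such plans. Let $Z_\pi$ again be the weight of the graphs that $\pi$ describes, so that (2) still holds.

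For each $a$, color the vertices $0,\dots,n$ independently and uniformly with $d_a$ colors. Create one slot per color, with bound $a-1$ and an incoming edge of weight $\psi(i,v_a)$ from each vertex $i\ne v_a$ of that color. Set $\psi(\pi)=1$. As in Section 2.2, the forests meeting the demands correspond, with the same weights, to the graphs of the plan in which the parents of each $v_a$ have distinct colors. A given graph has this property with probability

$$\rho=\prod_a d_a!/d_a^{\,d_a}\ge e^{-t}.$$

Run the chart on $J=\lceil e^t/\delta^2\rceil$ independent colorings, pool the pairs, and divide their weights by $\rho J$. By Proposition 4, the charts contribute expected absolute error at most $\delta Z_\pi$.

For one coloring, consider the exact weight of the surviving graphs in $E$ for which $\pi$ is canonical, divided by $\rho$. This quantity has the desired mean, which is at most $Z_\pi$, and it lies in $[0,Z_\pi/\rho]$. Its variance is therefore at most $Z_\pi^2/\rho$, and averaging over $J$ colorings contributes error at most $\delta Z_\pi$. So (5) holds with $2\varepsilon$ in place of $\varepsilon$, and the rest of the argument is unchanged.

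In both models each plan takes time $2^{O(k)}\mathrm{poly}(I,m!/\varepsilon)$, which proves Theorem 1. ∎

## 5 Online Learning with Sampled Parses

Theorem 1 gives a precise sense in which online learning tolerates approximate inference for these graphs. Let $\psi(i,j)=\exp(\mathbf w\cdot\mathbf f(i,j))$, and let $\mathbf f(y)$ be the sum of the edge features of $y$. Fix a sequence of $T$ sentences whose correct graphs $y_1,\dots,y_T$ lie in their sets $\mathcal Y_{m,k}$. Let $\ell_i(\mathbf w)$ be the negative log probability of $y_i$. Suppose that any two graphs for the same sentence have feature vectors at distance at most $G$.

Start at $\mathbf w_1=0$. In round $i$, draw $y'$ from the current model to within total variation $\varepsilon$. Add $\eta(\mathbf f(y_i)-\mathbf f(y'))$ to the weights, where $\eta=B/(G\sqrt T)$, and project onto the ball of radius $B$. The exponentials can be rounded to rationals whose length is polynomial in $n$, $\log(1/\varepsilon)$ and the largest absolute edge score, and we include that error in $\varepsilon$.

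**Corollary 6.** *For every $\mathbf u$ with $\|\mathbf u\|\le B$,*

$$\mathbb E\sum_{i=1}^T\big(\ell_i(\mathbf w_i)-\ell_i(\mathbf u)\big)\le BG\sqrt T+2\varepsilon BGT.$$

**Proof.** Put $\mathbf g_i=\mathbf f(y')-\mathbf f(y_i)$. The telescoping argument of Zinkevich (2003) gives

$$\sum_i\mathbf g_i\cdot(\mathbf w_i-\mathbf u)\le\frac{B^2}{2\eta}+\frac{\eta G^2T}{2}=BG\sqrt T.$$

The conditional mean of $\mathbf g_i$ is within $\varepsilon G$ of $\nabla\ell_i(\mathbf w_i)$, and $\|\mathbf w_i-\mathbf u\|\le2B$. The claim follows from the convexity of $\ell_i$. ∎

With $\varepsilon=T^{-1/2}$, the expected regret is at most $3BG\sqrt T$. The data need not be separable.

## 6 Discussion

We have shown that probabilistic inference for dependency trees extends to acyclic graphs with few secondary parents, with no condition on the nonnegative weights. Exact summation becomes hard at the first secondary edge. Approximate summation remains polynomial for a fixed number of multi-parent words, even with logarithmically many parents each.

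Our results are theoretical. The beam size in Proposition 4 is large, and we have not tested whether small beams suffice on treebanks. The results also do not cover sibling features, for which non-projective parsing is already NP-hard on trees (McDonald and Pereira, 2006). We do not know whether the approximation scheme can be made deterministic.

## A Hardness of Summing over Dependency Graphs

We prove Theorem 3. Edges that are not mentioned have weight zero.

### A.1 Exact Summation with One Secondary Edge

**Problem:** Given a directed graph $H$ with distinct vertices $0,v,u$, is there a simple path from $0$ to $u$ through $v$? This is NP-complete (Fortune et al., 1980).

**Reduction:** Delete the edges into $0$, the edges out of $u$, and then all vertices unreachable from $0$. If $u$ or $v$ is deleted, answer no. Give weight $\alpha$ to the edges into $v$ and weight 1 to the others. Add the edge $(u,v)$ with weight $\gamma$, and take $m=k=1$.

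**Proof:** Every simple path from $0$ extends to a spanning tree. So the required path exists if and only if $v$ is an ancestor of $u$ in some spanning tree of $H$.

The sum $Z$ has degree at most 2 in $\alpha$ and at most 1 in $\gamma$, so six evaluations determine it. The coefficient of $\alpha\gamma$ counts the spanning trees of $H$ to which $(u,v)$ can be added without creating a cycle. These are the trees in which $v$ is not an ancestor of $u$. Comparing this count with the number of all spanning trees, a determinant, decides the problem. ∎

### A.2 One Word with Many Parents

The remaining reductions use polynomially bounded integer scores $s$ and a threshold $\Theta$. Set $\psi(i,j)=\lambda^{s(i,j)}$ with $\lambda=2^{n^2+3}$. There are at most $2^{n^2}$ graphs. Hence $Z\ge\lambda^\Theta$ if some graph scores at least $\Theta$, and $Z\le\lambda^\Theta/8$ otherwise. A factor-2 approximation separates these cases.

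**Problem:** Find the size $c$ of a minimum vertex cover of a graph with edge set $E$. Under the hypothesis, this cannot be done in time $2^{o(|E|)}$ times a polynomial (Impagliazzo et al., 2001).

**Reduction:** Create a word $v$, a word for each vertex $a$, and a word for each edge $e$. Set $s(0,v)=s(v,a)=0$, $s(0,a)=-1$ and $s(e,v)=2$. Set $s(a,e)=0$ when $a$ is an endpoint of $e$. Take $m=1$ and $k=|E|$.

**Proof:** In a dependency graph, let $E'$ be the edge words that are parents of $v$, and let $A$ be the vertex words with parent $0$. Acyclicity forces $A$ to cover $E'$, so $c\le|A|+|E|-|E'|$. The score $2|E'|-|A|$ is therefore at most $2|E|-c$. A minimum cover attains this score with $v$ as the only word that can have several parents. Testing thresholds thus reveals $c$, which proves item 1. ∎

### A.3 The Exponent of the Sentence Length

**Problem:** Does a graph $H$ on $\{1,\dots,N\}$ have a clique of size $r\ge2$? Under the hypothesis, this cannot be decided in time $f(r)N^{o(r)}$ (Chen et al., 2006).

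**Reduction:** Put $J=r(r-1)$, and list the unordered pairs from $\{1,\dots,r\}$ as $(g_1,g_2),\dots,(g_{J-1},g_J)$. Each index occurs $r-1$ times. Create the following words:

- chain words $z_{i,a}$ for $1\le i\le r$ and $0\le a\le N$;
- layer words $l_{h,a}$ for $1\le h\le J$ and $1\le a\le N$;
- three further words $z_{r+1,0}$, $u$ and $v$.

In the table, $1\le i\le r$ and $1\le a,b\le N$.

| Type | Edges | Score |
|---|---|---|
| Forced | $(0,z_{1,0})$, $(z_{i,a-1},z_{i,a})$, $(z_{i,N},v)$, $(u,v)$ | $\Omega$ |
| Jump | $(z_{i,a-1},z_{i+1,0})$ | $(r-1)a-\Delta$ |
| Path | $(z_{r+1,0},l_{1,a})$, $(l_{h,a},l_{h+1,b})$, $(l_{J,a},u)$ | $-\Delta$ |
| Default | $(v,l_{h,a})$ | $0$ |
| Bonus | $(l_{h,a},z_{g_h,a})$ | $N+1-a$ |

For odd $h$, the edge $(l_{h,a},l_{h+1,b})$ is present only if $a$ and $b$ are adjacent in $H$. Let $\Delta$ be one more than the sum of the terms $(r-1)a$ and $N+1-a$ over all jump and bonus edges. Put $\Omega=(r+J+2)\Delta$. If there are $F$ forced edges, the threshold is

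$$\Theta=F\Omega-(r+J+1)\Delta+J(N+1).$$

**Claim:** *If any dependency graph scores at least $\Theta$, then $H$ has an $r$-clique. If $H$ has an $r$-clique, then some graph in $\mathcal Y_{r+1,r^2}$ scores $\Theta$.*

**Proof:** By the choice of $\Omega$, a graph scoring at least $\Theta$ contains every forced edge. Then no ancestor of $u$ can have $v$ as a parent, so the graph contains $J+1$ path edges leading through all the layers to $u$. It also needs a jump edge from each chain. By the choice of $\Delta$, it has no other path or jump edges.

Every layer word off this path has parent $v$. It therefore descends from all chain words and cannot supply a bonus edge. Suppose that the jump from chain $i$ leaves $z_{i,a_i-1}$. The words on the path descend from every $z_{i,a}$ with $a<a_i$, so the bonus from layer $h$ is at most $N+1-a_{g_h}$.

Apart from their $\Delta$ terms, the jumps contribute $\sum_ha_{g_h}$. Reaching $\Theta$ thus requires every layer to attain its maximum bonus. So the path visits $l_{h,a_{g_h}}$ for every $h$, and $a_1,\dots,a_r$ form a clique.

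Conversely, given a clique, take all forced edges, these jump, path and bonus edges, and default edges for the other layer words. The following order is topological: $0$, the chain prefixes before the words $z_{i,a_i}$, the word $z_{r+1,0}$, the path through $u$, the chain suffixes, $v$, and the other layer words. The graph scores $\Theta$. Its multi-parent words are the $z_{i,a_i}$ and $v$, and it has $J+r=r^2$ secondary edges. ∎

The sentence has $O(r^2N)$ words, and the input size is a fixed polynomial in that number. Taking $m=r+1$ and $k=r^2$ proves item 2 of Theorem 3. Taking $m=k=r^2$ proves item 3.
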